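\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathrm{CN}}
\newcommand{\her}{\mathsf{H}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Yt}{\tilde{\mathbf{Y}}}
\newcommand{\Yh}{\hat{\mathbf{Y}}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rcs}{R_\mathrm{CS}}
\newcommand{\dcs}{d_\mathrm{CS}}
\newcommand{\dbc}{d_\mathrm{BC}}
\newcommand{\dmac}{d_\mathrm{MAC}}

\begin{document}
\title{The Generalized Degrees of Freedom of the Fast-Fading\\
MIMO Relay Channel with Local Channel Knowledge}
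\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The high-SNR capacity is studied for the three-node multiple-antenna relay
channel with i.i.d.\ Rayleigh fading, in which the relay and the receiver know
only their own incoming channel matrices and the sender knows none. The
generalized degrees of freedom are determined for all numbers of antennas and
all positive SNR exponents of the three links. On an explicit range of
parameters they are smaller than those of the cutset bound, because the relay
has to spend rate on describing its channel. The cutset bound is at most twice
the capacity, and this factor is approached as the numbers of antennas grow.
The converse applies to arbitrary codes and rests on a new incidence bound of
Szemer\'edi--Trotter type.
\end{abstract}

\section{Introduction}

The capacity of the relay channel \cite{vdM,CEG} is unknown, but for Gaussian
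models the cutset bound has proved to be a reliable substitute \cite{ADT}. For
the multiple-input multiple-output (MIMO) relay channel with fixed gain
matrices, Jin and Kim \cite{JK} showed the following.
\begin{itemize}
\item Partial decode--forward and compress--forward each come within a number
of bits of the cutset bound that depends only on the numbers of antennas.
\item Partial decode--forward attains at least half of the cutset bound.
\end{itemize}
Both additive results use the sender-to-relay matrix $G_{21}$ at a node other
than the relay. In partial decode--forward, the sender builds $G_{21}$ into its
codebook. In compress--forward, the receiver needs $G_{21}$ to interpret what
the relay reports. In the usual fading model, however, $G_{21}$ changes with
time and only the relay observes it. This leads to the question of what replaces
the cutset bound as the approximate capacity when channel knowledge is local.

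The ergodic fading relay channel was studied by Wang, Zhang, and
H\o{}st-Madsen \cite{WZH} and by Kramer, Gastpar, and Gupta \cite{KGG}, who
found conditions, such as a relay close to the sender, under which
decode--forward meets the cutset bound. The approximation of Kolte, \"Ozg\"ur,
and El~Gamal \cite{KOE} for fading networks assumes that the destination knows
every gain. Xu, Yang, Caire, and Shamai \cite{XYCS} considered the cost of
forwarding channel state from an oblivious relay, with an upper bound that gives
the state to the destination for free. Single-antenna models without any channel
knowledge were treated in \cite{KK,SD}. Upper bounds below the cutset bound are
known for fixed Gaussian channels \cite{WBO,GN,EGN}, where the improvement is
necessarily bounded in the signal-to-noise ratio (SNR). To our knowledge, no
published bound for the fading model considered here has a smaller pre-log than
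the cutset bound.

This paper answers the question at the level of generalized degrees of freedom
(GDoF), that is, up to $o(\log\mathrm{SNR})$ bits, for Rayleigh fading that is
independent from symbol to symbol. The results are these.
\begin{itemize}
\item We determine the GDoF for all numbers of antennas and all positive SNR
exponents (Theorem~\ref{thm:main}). The answer is the value of a small linear
program, and compress--forward with time sharing attains it.
\item We identify the parameters for which the cutset bound has the wrong GDoF
(Proposition~\ref{prop:loose}). For these, its gap to capacity is unbounded.
\item The factor of two in \cite{JK} remains valid under fading, and we show
that no coding scheme can improve it uniformly in the numbers of antennas
(Theorem~\ref{thm:two}).
\item For the converse, we bound all moments of the number of points of a
separated set that lie close to a random flat, in every dimension and
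codimension (Theorem~\ref{thm:inc}).
\item We obtain the GDoF of the receiver frequency-division half-duplex model
as well (Section~\ref{sec:hd}).
\end{itemize}

The proof draws on several earlier ideas. The reduction to one channel use is
that of \cite{GN,EGN}. Counting inputs whose images align under an unknown
channel is the method of Davoodi and Jafar \cite{DJ}, which uses the first
moment of the count. We expand higher integer moments over tuples of points, as
Drury \cite{Drury} and Christ \cite{Christ} did for $k$-plane transforms. The
main difficulty arises when the relay hears the sender better than the receiver
does. The sender may then use a constellation that is coarse relative to the
relay's noise, and one must rule out gains from its arithmetic structure. This
is a problem of Szemer\'edi--Trotter type \cite{ST}. The closest results are
those of Solymosi and T\'oth \cite{SoT} for exact flats and of Guth, Solomon,
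and Wang \cite{GSW} for well-spaced tubes. We solve it by repeating a one-scale
estimate over many scales, a strategy familiar from harmonic analysis (see, for
example, \cite{Guth}).

Section~\ref{sec:setup} gives the model and the results.
Sections~\ref{sec:cf} and~\ref{sec:conv} prove achievability and the converse,
and Section~\ref{sec:inc} proves the incidence bound. Section~\ref{sec:hd}
treats half-duplex relays.

Logarithms are to base $2$, $x^+=\max(x,0)$, $\|\cdot\|$ is the Euclidean or
Frobenius norm, and $(\cdot)^\her$ is the conjugate transpose. A \emph{standard
Gaussian} matrix has i.i.d.\ $\CN(0,1)$ entries. The total mass of a measure
$\mu$ is $|\mu|$, and its image under a map $g$ is $g_*\mu$. Constants in
$O(\cdot)$ and $\lesssim$ may depend on the numbers of antennas and on fixed
exponents, but never on the SNR, the code, or the measure.

\section{Problem Setup and Main Results}\label{sec:setup}

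The sender has $t_1$ antennas, the relay has $r_2$ receiving and $t_2$
transmitting antennas, and the receiver has $r_3$ antennas. The received
signals are
\begin{equation}\label{eq:model}
\begin{split}
\Yv_2&=S^{\alpha/2}G_{21}\Xv_1+\Zv_2,\\
\Yv_3&=S^{\beta/2}G_{31}\Xv_1+S^{\gamma/2}G_{32}\Xv_2+\Zv_3,
\end{split}
\end{equation}
where $\alpha,\beta,\gamma>0$ are fixed and $S\ge4$. The gain matrices and
noise vectors are standard Gaussian, mutually independent, and independent over
time. Each input has average power at most $1$. The relay observes
$\Yt_2=(G_{21},\Yv_2)$ and the receiver observes
$\Yt_3=(G_{31},G_{32},\Yv_3)$. The sender's codeword is a function of the
message, and each relay symbol is a function of the relay's past observations.
The capacity $C$ of this memoryless relay channel is defined as usual
\cite[Ch.~16]{EK}. We write
\[
p=\min(t_1,r_2),\qquad q=\min(t_1,r_3),\qquad w=t_1-p .
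\]

Two elementary facts will be used often. Call a random vector or matrix $E$
\emph{tame} if $\E\log(1+\|E\|)=O(1)$. Standard Gaussian matrices are tame, and
so are the inverses of square ones. Sums and products of tame matrices are
tame, whether or not they are independent.

\begin{lemma}\label{lem:facts}
(a) Let $G$ be a $k\times l$ standard Gaussian matrix and
$\Lambda=\mathrm{diag}(S^{a_1},\dots,S^{a_l})$ with $a_i\ge0$. If $a$ is the
sum of the $\min(k,l)$ largest $a_i$, then
$\E\bigl|\log\det(I+G\Lambda G^\her)-a\log S\bigr|=O(1)$.

(b) A tame vector has differential entropy at most $O(1)$. A tame vector with
integer real and imaginary parts has entropy $O(1)$.
\end{lemma}

\begin{IEEEproof}
By the Cauchy--Binet formula, the determinant in (a) lies between
$S^a|\det G_0|^2$ and $S^a\det(I+GG^\her)$ for a fixed square submatrix $G_0$
of $G$. Both factors have integrable logarithms. For (b), bound the entropy by
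the cross entropy with a density or mass function on $\CC^k$ proportional to
$(1+\|x\|)^{-2k-1}$.
\end{IEEEproof}

Let $\dmac$ be the sum of the $\min(r_3,t_1+t_2)$ largest numbers in the list
of $t_1$ copies of $\beta$ and $t_2$ copies of $\gamma$. Let $\dbc$ be the sum
of the $\min(t_1,r_2+r_3)$ largest numbers in the list of $r_2$ copies of
$\alpha$ and $r_3$ copies of $\beta$. Put $\dcs=\min(\dmac,\dbc)$.

\begin{proposition}[{Cutset bound \cite[Th.~4]{CEG}}]\label{prop:cs}
With the supremum taken over input distributions that meet the power
constraints,
\[
C\le\Rcs=\sup\min\bigl\{I(\Xv_1,\Xv_2;\Yt_3),\,
I(\Xv_1;\Yt_2,\Yt_3|\Xv_2)\bigr\}=\dcs\log S+O(1).
\]
\end{proposition}

The last equality follows from Lemma~\ref{lem:facts}(a), since every admissible
input covariance is at most $2I$ and independent white Gaussian inputs are
admissible.

\begin{proposition}[{Compress--forward bound with time sharing
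\cite[Th.~6]{CEG}, \cite{EMZ}, \cite[Ch.~16]{EK}}]\label{prop:cf}
Let $\Xv_1$ and $\Xv_2$ meet the power constraints and be independent given a
time-sharing variable $Q$. Let $\Yh_2$ be generated from $(\Yt_2,\Xv_2,Q)$.
Then
\begin{equation}\label{eq:cf}
C\ge\min\bigl\{I(\Xv_1;\Yh_2,\Yt_3|\Xv_2,Q),\;
I(\Xv_1,\Xv_2;\Yt_3|Q)-I(\Yt_2;\Yh_2|\Xv_1,\Xv_2,\Yt_3,Q)\bigr\}.
\end{equation}
\end{proposition}

To state the results, define the set of \emph{modes}
\[
\Jc=\{(j,u)\in\mathbb{Z}^2:\ 0\le j\le p,\ 0\le u\le q,\ q\le j+u\le t_1\}
\cup\{(p,0)\}.
\]
In mode $(j,u)$, the relay supplies $j$ equations about the input and the
direct link supplies $u$. The \emph{rate} and the \emph{overhead} of the mode
are
\[
\rho(j,u)=j\alpha+u\beta,\qquad \omega(j,u)=j\,(j+u-p)^+ .
\]
The overhead is the number of channel-dependent coefficients that remain in the
relay's equations after Gaussian elimination. Note that
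$\dbc=\max_\Jc\rho$.

\begin{theorem}\label{thm:main}
For the channel \eqref{eq:model}, with any $t_1,r_2,t_2,r_3$ and any
$\alpha,\beta,\gamma>0$,
\begin{equation}\label{eq:main}
\lim_{S\to\infty}\frac{C}{\log S}=d^*:=
\max_\pi\min\bigl\{\E_\pi\rho,\ \dmac-\alpha\E_\pi\omega\bigr\},
\end{equation}
where the maximum is over probability distributions $\pi$ on $\Jc$.
\end{theorem}

Deleting the overhead from \eqref{eq:main} gives $\dcs$. Let $d_0$ be the
largest rate of a mode with zero overhead, and let $\omega_0$ be the smallest
overhead of a mode with rate $\dbc$.

\begin{proposition}\label{prop:loose}
We have $d^*<\dcs$ if and only if $d_0<\dmac<\dbc+\alpha\omega_0$.
\end{proposition}

\begin{remark}
Let $t_1=r_3=2$, $r_2=t_2=1$, $\beta<\alpha\le2\beta$, and $\gamma\ge\beta$, as
for a small relay placed between the two ends. Then
$\dcs=\beta+\min(\alpha,\gamma)$, whereas
\[
d^*=\min\Bigl\{\alpha+\beta,\
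2\beta+\frac{(\alpha-\beta)(\gamma-\beta)}{2\alpha-\beta}\Bigr\}.
\]
For $\beta=1$ and $\alpha=\gamma=3/2$, the relay adds $1/8$ to the GDoF of the
direct link, and the cutset bound predicts $1/2$.
\end{remark}

The multiplicative approximation of \cite{JK} survives, and becomes sharp.

\begin{theorem}\label{thm:two}
For the channel \eqref{eq:model}, $\Rcs\le2C$ always. If $t_1=2r$,
$r_2=t_2=r_3=r$, $\alpha=\beta=1$, and $\gamma=2$, then $\dcs=2r$ and
$d^*\le r+\sqrt r$. Hence no constant smaller than $2$ is valid for all numbers
of antennas.
\end{theorem}

The converse reduces to a geometric statement. Suppose that $w\ge1$, and write
$x\in\CC^{t_1}$ as $(x',x'')\in\CC^p\times\CC^w$. For an integer $v\ge0$, let
$\Dc_v$ be the partition of $\CC^{t_1}=\mathbb{R}^{2t_1}$ into dyadic cubes of
side $2^{-v}$, and let $D_v(x)$ be the cube containing $x$. For $\kappa,c>0$
and $F\in\CC^{p\times w}$, define
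\begin{gather*}
\Ec_v(\mu)=\sum_{D\in\Dc_v}\mu(D)^{\kappa+1}
=\int\mu(D_v(x))^\kappa\,d\mu(x),\qquad
g_{F,N}(x)=\bigl(2^N(x'+Fx''),\,x''\bigr),\\
\Phi(\kappa,c)=\max_{(j,u)\in\Jc}\bigl[\kappa(j+cu-p)-\omega(j,u)\bigr].
\end{gather*}
The mode $(p,0)$ shows that $\Phi\ge0$. The preimage of a unit cube under
$g_{F,N}$ is a \emph{plate} of thickness about $2^{-N}$ around a piece of a
$w$-dimensional flat. Thus $\Ec_0((g_{F,N})_*\mu)$ is the $\kappa$th moment of
the mass of the plate through a point of $\mu$. Let $\Fc$ be the set of all $F$
whose entries have real and imaginary parts in $[-1,1]$.

\begin{theorem}\label{thm:inc}
Let $w\ge1$ and $\kappa,c,\epsilon>0$. There is a constant $K$ with the
following property. If $N\ge1$ is an integer and $\mu$ is a finite measure on
$\CC^{t_1}$ such that
\begin{equation}\label{eq:kt}
\mu(D)\le4^{q(cN-v)^+}\quad\text{for all $v\ge0$ and $D\in\Dc_v$},
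\end{equation}
then
\[
\int_\Fc\Ec_0\bigl((g_{F,N})_*\mu\bigr)\,dF
\le K\,4^{N(\Phi(\kappa,c)+\epsilon)}\,|\mu| .
\]
\end{theorem}

Condition \eqref{eq:kt} is the nonconcentration condition of Katz and Tao
\cite{KT}. For a counting measure, it says that each cube of side at most
$2^{-cN}$ holds at most one point, and that on larger scales the set has at
most $q$ complex dimensions.

\section{Compress--Forward (Achievability Proof of Theorem~\ref{thm:main})}
\label{sec:cf}

Take $\Xv_2\sim\CN(0,I/t_2)$, independent of everything else. For each mode we
choose $\Xv_1$ and $\Yh_2$ so that the two terms in \eqref{eq:cf} are at least
\begin{equation}\label{eq:target}
\rho\log S-o(\log S)\quad\text{and}\quad
(\dmac-\alpha\omega)\log S-o(\log S),
\end{equation}
respectively. Letting $Q$ select the mode according to $\pi$ then achieves
$d^*$. In every mode, $\Yh_2$ is generated without reference to $\Xv_2$, so the
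subtracted term in \eqref{eq:cf} equals $I(\Yt_2;\Yh_2|\Xv_1,Q)$.

\subsection{Modes with $j+u\ge q$}

The sender transmits $X\sim\CN(0,I_m/m)$ from $m=j+u$ antennas. At most $q\le m$
copies of $\beta$ enter $\dmac$, so Lemma~\ref{lem:facts}(a) gives
$I(\Xv_1,\Xv_2;\Yt_3)=\dmac\log S+O(1)$.

Put $k=\min(p,m)\ge j$. Let $[A_1\ A_2]$ be the $k\times m$ gain matrix from the
active antennas to the first $k$ relay antennas, with $A_1$ square. The relay
multiplies these $k$ outputs by $A_1^{-1}$ and keeps the first $j$ entries. The
result is $S^{\alpha/2}[I_j\ 0\ F]X+E_0$, where $F$ consists of the first $j$
rows of $A_1^{-1}A_2$. The matrix $F$ has $j(m-k)=\omega$ entries, and $F$ and
$E_0$ are tame. With independent standard Gaussian $Z_F$ and $\hat Z$, let
$\Yh_2=(\hat F,\hat Y)$, where
\[
\hat F=F+S^{-\alpha/2}Z_F,\qquad
\hat Y=S^{\alpha/2}[I_j\ 0\ F]X+E_0+\hat Z .
\]
Then $\hat Y=S^{\alpha/2}\hat AX+E$, where $\hat A=[I_j\ 0\ \hat F]$ and
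$E=E_0+\hat Z-[0\ 0\ Z_F]X$ is tame. By Lemma~\ref{lem:facts}(b),
\[
I(\Yt_2;\Yh_2|X)\le h(\hat F)+h(E)-h(S^{-\alpha/2}Z_F)-h(\hat Z)
\le\alpha\omega\log S+O(1).
\]

It remains to bound the first term of \eqref{eq:cf}. Let $B$ be the $u\times m$
gain matrix to the first $u$ receiver antennas, and let $\Psi$ be the
$m\times m$ matrix obtained by stacking $\hat A$ on $B$. Since $B$ is
independent of $\hat A$ and $\hat A\hat A^\her\succeq I$, projecting the rows
of $B$ onto the orthogonal complement of the rows of $\hat A$ shows that
$|\det\Psi|\ge|\det B_0|$ for a $u\times u$ standard Gaussian matrix $B_0$.
From $(\Yh_2,\Yt_3,\Xv_2)$ one obtains $\Psi$, and also $\Psi X$ up to an error
$(S^{-\alpha/2}E,S^{-\beta/2}Z)$ with $Z$ standard Gaussian. Therefore
\[
h(X|\Yh_2,\Yt_3,\Xv_2)\le h(S^{-\alpha/2}E)+h(S^{-\beta/2}Z)
-\E\log|\det\Psi|^2\le-\rho\log S+O(1),
\]
which proves \eqref{eq:target}.

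\subsection{The Mode $(p,0)$ with $p<q$}

We may assume that $p\alpha\ge q\beta$, since otherwise the mode $(0,q)$ has a
larger rate and no overhead. Here the relay decodes symbol by symbol. Let $Q$
contain a constellation of $M=\lceil S^{p\alpha}/(\log S)^{p+1}\rceil$
independent $\CN(0,I/t_1)$ points, and let $\Xv_1$ be uniform on it. Let $\Yh_2$
be the constellation point $x$ with
$\|\Yv_2-S^{\alpha/2}G_{21}x\|^2\le\log S$ if exactly one exists, and an erasure
otherwise.

The transmitted point fails this test with probability $O(1/\log S)$. Another
point, at distance $\delta$ from it, passes with probability at most
$(S^{-\alpha}\delta^{-2}\log S)^p$. Moreover $\E\delta^{-2p}<\infty$, because
$p<t_1$. Hence $\Prob\{\Yh_2\ne\Xv_1\}=O(1/\log S)$, and Fano's inequality gives
\[
I(\Yt_2;\Yh_2|\Xv_1,Q)=O(1),\qquad I(\Xv_1;\Yh_2|Q)\ge\log M-O(1).
\]

When $Q$ is averaged out, $\Xv_1$ is white Gaussian. Thus
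\[
I(\Xv_2;\Yt_3|Q)\ge I(\Xv_2;\Yt_3)=(\dmac-q\beta)\log S+O(1).
\]
Let $\imath$ be the information density of the direct link with this Gaussian
input. Lemma~\ref{lem:facts}(a) implies $\E|\imath-q\beta\log S|=O(1)$.
Jensen's inequality, applied to the $M-1$ points that are not sent, gives
\[
I(\Xv_1;\Yt_3|\Xv_2,Q)\ge-\E\log(M^{-1}+2^{-\imath})
\ge\E\min(\log M,\imath)-1\ge q\beta\log S-o(\log S).
\]
Adding the last two bounds completes the proof of \eqref{eq:target}.

\section{The Upper Bound}\label{sec:conv}

This section derives the converse of Theorem~\ref{thm:main} from
Theorem~\ref{thm:inc}, and then proves Proposition~\ref{prop:loose} and
Theorem~\ref{thm:two}. If $w=0$, every overhead is zero and the converse is the
cutset bound. In the first two subsections we therefore assume $w\ge1$, so that
$p=r_2$. We fix $\kappa>0$ and put $c=\beta/\alpha$ and $\Phi=\Phi(\kappa,c)$.

\subsection{An Inequality for One Channel Use}

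\begin{lemma}\label{lem:single}
Let $X\in\CC^{t_1}$ take finitely many values, with $\E\|X\|^2\le1$. Let
\[
Y=(A,\ S^{\alpha/2}AX+Z),\qquad W=(B,\ \sqrt2\,S^{\beta/2}BX+Z'),
\]
where $A$ is $r_2\times t_1$, $B$ is $r_3\times t_1$, and $A,Z,B,Z'$ are
standard Gaussian and independent of each other and of $X$. Let $U$ be any
random variable such that $(B,Z')$ is independent of $(X,Y,U)$. Then, uniformly
in the law of $(X,Y,U)$,
\[
\kappa I(X;W|U)-\kappa I(X;Y|U)-I(Y;U|X)\le\alpha\Phi\log S+o(\log S).
\]
\end{lemma}

\begin{IEEEproof}
The unit cube $D_0(X)$ has entropy $O(1)$. Appending it to $U$ changes the
left-hand side by $O(1)$, so we may assume that $U$ determines it. Let $\mu$ be
the conditional law of $X$ given $U$. Put
$N=\lfloor(\alpha/2)\log S\rfloor$, $N'=\lfloor cN\rfloor$, and
\[
M(x)=\max_{0\le v\le N'}4^{-q(N'-v)}\mu(D_v(x)).
\]
Then $4^{-qN'}\le M(X)\le1$. Define the integer $\ell(x)$ by
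$2^{-\ell-1}<M(x)\le2^{-\ell}$, so that $\ell(X)$ takes $O(N)$ values. Let
$\mu_\ell$ be the restriction of $\mu$ to the points of level $\ell$. By the
definition of $M$, the measure $2^\ell\mu_\ell$ satisfies \eqref{eq:kt}. Inside
expectations, $\ell$ stands for $\ell(X)$. We bound the three terms in turn.

\emph{The receiver.} Let $v$ attain the maximum in $M(X)$, and let $D=D_v(X)$.
Cross entropy with the mass function $\mu(D)/(N'+1)$ gives
$H(v,D|U)\le\E\log(1/\mu(D))+\log(N'+1)$. Given $(U,v,D)$, the input lies in a
cube of side $2^{-v}$. Since $B$ has rank $q$ and $S^\beta\lesssim4^{N'}$, the
Gaussian bound gives $I(X;W|U,v,D)\le2q\E(N'-v)+O(1)$. Hence
\begin{equation}\label{eq:s1}
I(X;W|U)\le\E\log\frac1{M(X)}+O(\log N)\le\E\ell+O(\log N).
\end{equation}

\emph{The relay.} Let $\sigma$ be the set of $p$ columns of $A$ that maximizes
$|\det A_\sigma|$, and put $F=A_\sigma^{-1}A_{\sigma^c}$. Cramer's rule shows
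that $F\in\Fc$. For any fixed set of columns $\sigma$, the density of
$A_\sigma^{-1}A_{\sigma^c}$ is at most $\E|\det A_\sigma|^{2w}$. Therefore
$(\sigma,F)$ has a bounded density. Split the coordinates of $x$ into
$(x',x'')$ according to $\sigma$, and let
\[
T=g_{F,N}^{-1}\bigl(D_0(g_{F,N}(X))\bigr)
\]
be the plate that contains $X$. From $Y$ one can compute $2^N(X'+FX'')$ with an
error of norm at most $\|A_\sigma^{-1}Z\|$, which is tame. Thus
$H(T|Y,U)=O(1)$ by Lemma~\ref{lem:facts}(b). Given $(U,Y,T,\ell)$, the input
lies in a set of $\mu$-probability $\mu_\ell(T)$, so its posterior has relative
entropy at least $\log(1/\mu_\ell(T))$ with respect to $\mu$. It follows that
\begin{equation}\label{eq:s2}
I(X;Y|U)\ge I(X;Y,T,\ell|U)-O(\log N)
\ge\E\log\frac1{\mu_\ell(T)}-O(\log N).
\end{equation}

\emph{The overhead.} Regard $f=(2^\ell\mu_\ell(T))^\kappa$ as a function of
$(\sigma,F)$ and $(X,U)$. Let $\E'$ be the expectation under which these two
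pairs are independent, with their true marginals. For every $\epsilon>0$,
Theorem~\ref{thm:inc} gives
\[
\E'f=\E'\sum_\ell2^{-\ell}\,\Ec_0\bigl((g_{F,N})_*(2^\ell\mu_\ell)\bigr)
\lesssim4^{N(\Phi+\epsilon)}\E\sum_\ell|\mu_\ell|=4^{N(\Phi+\epsilon)}.
\]
Since $A$ is independent of $X$, the Donsker--Varadhan inequality yields
\begin{equation}\label{eq:s3}
I(Y;U|X)\ge I(\sigma,F;X,U)\ge\E\log f-\log\E'f
\ge\kappa\E\bigl[\ell+\log\mu_\ell(T)\bigr]-2N(\Phi+\epsilon)-O(1).
\end{equation}
When \eqref{eq:s1}--\eqref{eq:s3} are combined, the expectations cancel. As
$2N\le\alpha\log S$ and $\epsilon$ is arbitrary, the lemma follows.
\end{IEEEproof}

\subsection{Arbitrary Codes (Converse Proof of Theorem~\ref{thm:main})}

Consider codes of length $n$ and rate $R$ whose error probability tends to
zero. Write $X^n$ for the sender's codeword and $Y^n=\Yt_2^n$ for the relay's
observations. Split the receiver noise as $\Zv_3=(Z'+Z'')/\sqrt2$ with
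independent standard Gaussian $Z'$ and $Z''$, and put
\[
W_i=\bigl(G_{31,i},\ \sqrt2\,S^{\beta/2}G_{31,i}X_i+Z_i'\bigr),\qquad
V=\bigl(G_{32,i},\ \sqrt2\,S^{\gamma/2}G_{32,i}\Xv_{2i}+Z_i''\bigr)_{i=1}^n .
\]
Then $\Yt_3^n$ is a function of $(W^n,V)$, and $X^n\to Y^n\to V$ is a Markov
chain. By Fano's inequality,
\begin{align}
nR-o(n)&\le I(X^n;V)+I(X^n;W^n|V)\notag\\
&=I(X^n;Y^n)+I(X^n;W^n|V)-I(X^n;Y^n|V)\notag\\
&\le n\bigl(p\alpha\log S+O(1)\bigr)+I(X^n;W^n|V)-I(X^n;Y^n|V).\label{eq:c1}
\end{align}
Adding independent noise cannot reduce differential entropy, so halving the
noise variance raises mutual information by at most one bit per complex
dimension. Hence
$I(Y^n;V|X^n)=I(\Xv_2^n;V|X^n)\le I(\Xv_2^n;\Yt_3^n|X^n)+nr_3$, and
\begin{align}
nR-o(n)&\le I(X^n,\Xv_2^n;\Yt_3^n)-I(\Xv_2^n;\Yt_3^n|X^n)\notag\\
&\le n\bigl(\dmac\log S+O(1)\bigr)-I(Y^n;V|X^n).\label{eq:c2}
\end{align}
In particular, $I(Y^n;V|X^n)$ is finite, and so are all differential entropies
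below.

As in \cite{GN,EGN}, let $U_i=(V,Y^{i-1},W_{i+1}^n)$. Telescoping and the
independence of $(G_{31}^n,Z'^n)$ from $(X^n,Y^n,V)$ give
\begin{align*}
h(W^n|V)-h(Y^n|V)&=\textstyle\sum_i\bigl[h(W_i|U_i)-h(Y_i|U_i)\bigr],\\
h(W^n|X^n,V)&=\textstyle\sum_ih(W_i|X_i,U_i),\\
h(Y^n|X^n,V)&=\textstyle\sum_ih(Y_i|X^n,U_i)\le\sum_ih(Y_i|X_i,U_i).
\end{align*}
Together with $h(Y^n|X^n)=\sum_ih(Y_i|X_i)$, these imply
\begin{align*}
I(X^n;W^n|V)-I(X^n;Y^n|V)
&\le\textstyle\sum_i\bigl[I(X_i;W_i|U_i)-I(X_i;Y_i|U_i)\bigr],\\
I(Y^n;V|X^n)&\ge\textstyle\sum_iI(Y_i;U_i|X_i).
\end{align*}
Now add $\kappa$ times \eqref{eq:c1} to \eqref{eq:c2}. Apply
Lemma~\ref{lem:single} to $(X_i,Y_i,W_i)$ and $U=(U_i,i)$, with $i$ uniform on
$\{1,\dots,n\}$. Letting $n\to\infty$ and then $S\to\infty$, we obtain
\[
\limsup_{S\to\infty}\frac C{\log S}
\le\frac{\dmac+\kappa p\alpha+\alpha\Phi}{\kappa+1}
=\max_\Jc\Bigl[\frac\kappa{\kappa+1}\,\rho
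+\frac1{\kappa+1}\,(\dmac-\alpha\omega)\Bigr].
\]
By the minimax theorem, the infimum of the right-hand side over $\kappa>0$ is
$d^*$.

\subsection{Comparison with the Cutset Bound (Proofs of
Proposition~\ref{prop:loose} and Theorem~\ref{thm:two})}

By \eqref{eq:main}, $d^*=\dmac$ exactly when some $\pi$ has zero overhead and
rate at least $\dmac$, that is, when $\dmac\le d_0$. Likewise, $d^*=\dbc$
exactly when some $\pi$ supported on modes of rate $\dbc$ satisfies
$\dmac-\alpha\E_\pi\omega\ge\dbc$, that is, when
$\dmac\ge\dbc+\alpha\omega_0$. This proves Proposition~\ref{prop:loose}.

The inequality $\Rcs\le2C$ follows as in \cite{JK}. The two outputs are
independent given the inputs, so
\[
I(\Xv_1;\Yt_2,\Yt_3|\Xv_2)\le I(\Xv_1;\Yt_2|\Xv_2)+I(\Xv_1;\Yt_3|\Xv_2).
\]
For every input distribution, partial decode--forward \cite[Th.~7]{CEG}
achieves $\min\{I(\Xv_1,\Xv_2;\Yt_3),I(\Xv_1;\Yt_k|\Xv_2)\}$ for $k=2$ and for
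$k=3$, by having the relay decode everything or nothing. One of these two rates
is at least half the value of the cutset expression.

In the example of Theorem~\ref{thm:two}, $\dbc=\dmac=2r$ and $d^*\ge r$. Every
mode has $0\le\rho-r\le j$, so $\omega\ge(\rho-r)^2$. For an optimal $\pi$,
\[
(d^*-r)^2\le(\E_\pi\rho-r)^2\le\E_\pi\omega\le2r-d^*\le r .
\]

\section{The Incidence Bound (Proof of Theorem~\ref{thm:inc})}\label{sec:inc}

It suffices to treat $c\le1$. Indeed, the maximum defining $\Phi(\kappa,1)$ is
attained at a mode with $u=q$: replacing $(j,u)$ by $(j-1,u+1)$ does not
increase the overhead, and if $p<q$ the mode $(0,q)$ is better than $(p,0)$.
Hence $\Phi(\kappa,c)\ge\Phi(\kappa,1)+\kappa q(c-1)$. For $c>1$, the theorem
then follows from the case $c=1$ applied to $4^{-q(c-1)N}\mu$.

So let $c\le1$ and $\Phi=\Phi(\kappa,c)$. We first study a single map
$g_{H,h}$, where $h\ge2$ is an integer and the entries of $H\in\CC^{p\times w}$
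have independent real and imaginary parts that are uniform on $[-2,2]$. Put
$L=4^h$, $A_H=[I_p\ H]$, and
\[
T_H(x)=\{y:\ \|A_H(y-x)\|\le\sqrt{2p}\,2^{-h}\}.
\]
This set contains the plate of $g_{H,h}$ through $x$. A measure $\lambda$
supported on one cube of $\Dc_0$ is called \emph{spread} if
$\lambda(D)\le4^{q(h-v)}$ for all $D\in\Dc_v$ and $0\le v\le h$. We write
$a\lessapprox b$ if $a\le h^{O(1)}b$.

\subsection{Integer Moments at One Scale}

\begin{lemma}\label{lem:int}
Let $\lambda$ be spread with $|\lambda|\ge1$, let $x$ lie in its cube, and let
$k$ be an integer with $1\le k\le p+\min(q,w)$. Then
\[
\E\lambda(T_H(x))^k\lessapprox|\lambda|^{\theta_k},\qquad
\theta_k=\frac1q\max_{\nu\in\{0,\dots,w\}}\nu(k+q-p-\nu).
\]
\end{lemma}

\begin{IEEEproof}
The claim is trivial if $\theta_k\ge k$, so assume $\theta_k<k$. Move $x$ to
the origin and dilate by $2^h$. A ball of radius $r\ge1$ now has mass
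$O(r^{2q})$, and
\begin{equation}\label{eq:tuples}
\E\lambda(T_H(x))^k=\int\Prob\bigl\{\|A_Hy_l\|\le\sqrt{2p},\ l=1,\dots,k\bigr\}
\,d\lambda(y_1)\cdots d\lambda(y_k).
\end{equation}
At the cost of a factor $k!$, we integrate only over tuples in which each $y_l$
is farthest, among $y_l,\dots,y_k$, from the complex span of
$y_1,\dots,y_{l-1}$. Call this distance $\delta_l$, so that
$\delta_1\ge\dots\ge\delta_k$. Let $e_l$ be the Gram--Schmidt unit vectors,
defined while $\delta_l>0$. By the ordering, the component of $y_l$ along $e_i$
has modulus at most $\delta_i$ for $i<l$. Let $b_l$ be the smallest power of two
that is at least $\max(1,\delta_l)$. There are $O(h^k)$ possible sequences
$(b_l)$, so it is enough to bound the contribution of one of them.

\emph{Probability.} On the event in \eqref{eq:tuples}, induction on $l$ shows
that $\|A_He_l\|\lesssim1/b_l$ whenever $\delta_l\ge1$. Let $G$ be independent
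of $H$ and uniform on the $p\times p$ matrices with $\|G-I\|\le1/2$. The matrix
$GA_H=[G\ \ GH]$ has bounded support and bounded density on $\CC^{p\times t_1}$,
and it satisfies the same inequalities. The $e_l$ are orthonormal, so a volume
estimate bounds the probability by $O(\prod_lb_l^{-2p})$.

The probability is zero unless $b_l\lesssim1$ for all $l>w$. To see this,
suppose that $k>w$ and $\delta_{w+1}\ge1$. The span of $e_1,\dots,e_{w+1}$
contains a unit vector $y$ orthogonal to $\ker A_H$. Since
$A_HA_H^\her\succeq I$, the event implies
$1\le\|A_Hy\|\lesssim1/b_{w+1}$. Up to constant factors we may thus take
$b_l=1$ for $l>w$.

\emph{Mass.} Given $y_1,\dots,y_{l-1}$, the possible points $y_l$ are covered
by $O(\prod_{i<l}(b_i/b_l)^2)$ balls of radius $b_l$. Their mass is at most
$|\lambda|$, and it is also $O(n_l)$, where
\[
n_l=b_l^{2q}\prod_{i<l}(b_i/b_l)^2 .
\]
We interpolate between the two bounds with the weights
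$\tau_l=\min\{1,(\theta_k-l+1)^+\}$, whose sum is $\theta_k$. The contribution
of $(b_l)$ to \eqref{eq:tuples} is then at most a constant times
\[
|\lambda|^{\theta_k}\prod_{l=1}^kn_l^{1-\tau_l}b_l^{-2p}.
\]

It remains to show that the product is at most $1$. Its logarithm is linear in
the vector $(2\log b_l)_l$. This vector is a nonnegative combination of vectors
$(1,\dots,1,0,\dots,0)$ with $\nu\le\min(k,w)$ ones, at which the linear form
equals
\[
q\sum_{l\le\nu}(1-\tau_l)+\nu\sum_{l>\nu}(1-\tau_l)-p\nu=
\begin{cases}
\nu(k+q-p-\nu)-q\theta_k,&\nu\ge\theta_k,\\
\nu(k-p-\theta_k),&\nu<\theta_k.
\end{cases}
\]
The first expression is nonpositive by the definition of $\theta_k$. So is the
second, because with $\bar\nu=\min(q,w)$,
\[
q\theta_k-q(k-p)\ge\bar\nu(k+q-p-\bar\nu)-q(k-p)
=(q-\bar\nu)(p+\bar\nu-k)\ge0 .
\]
\end{IEEEproof}

\subsection{Real Moments at One Scale}

\begin{lemma}\label{lem:real}
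If $\lambda$ is spread and $x$ lies in its cube, then
$\E\lambda(T_H(x))^\kappa\lessapprox L^\Phi|\lambda|^{\kappa(1-c)}$.
\end{lemma}

\begin{IEEEproof}
This is clear if $|\lambda|\le1$. Otherwise write $|\lambda|=L^m$ with
$0<m\le q$. The part of $T_H(x)$ in the unit cube is covered by $O(L^w)$ cubes
of $\Dc_h$, so $\lambda(T_H(x))\lesssim L^{\min(m,w)}$. By summing over $O(h)$
dyadic levels, it suffices to show for $0\le a\le\min(m,w)$ that
\begin{equation}\label{eq:tail}
\Prob\{\lambda(T_H(x))\ge L^a\}\lessapprox L^{-\eta}
\quad\text{for some $\eta$ with}\quad
\kappa\bigl(a-(1-c)m\bigr)-\eta\le\Phi .
\end{equation}
The probability bound holds with $\eta=0$. By Markov's inequality, it also holds
with $\eta=ka-\theta_km$ for each $k$ allowed in Lemma~\ref{lem:int}. We cover
the region of pairs $(a,m)$ by the following triangles, each with a vertex at
the origin. Put $\nu_0=(q-p)^+$.
\begin{itemize}
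\item On the possibly degenerate triangle with further vertices $(0,q)$ and
$(\nu_0,q)$, take $\eta=0$.
\item For each integer $\nu$ with $\nu_0\le\nu<\min(q,w)$, on the triangle with
further vertices $(\nu,q)$ and $(\nu+1,q)$, take $k=2\nu+1+p-q$. This $k$ is
allowed, and $\theta_k=\nu(\nu+1)/q$.
\item If $w<q$, on the triangle with further vertices $(w,q)$ and $(w,w)$, take
$k=p+w$. This $k$ is allowed, and $\theta_k=w$.
\end{itemize}
On each triangle, the last inequality in \eqref{eq:tail} is linear, so it need
only be checked at the vertices. In the first triangle, the vertex $(0,q)$ gives
no more than $(\nu_0,q)$. At the origin, at $(\nu_0,q)$, and at all vertices of
the other triangles, substitution gives $\eta=a(a+p-m)$. Moreover,
$(j,u)=(a+p-m,\,m)$ is then a mode with $j+u-p=a$. Therefore
\[
\kappa\bigl(a-(1-c)m\bigr)-\eta=\kappa(j+cu-p)-\omega(j,u)\le\Phi .
\]
\end{IEEEproof}

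The image of a spread measure need not be spread. In order to iterate, we
extend the estimate to all measures.

\begin{lemma}\label{lem:step}
For every finite measure $\lambda$ on $\CC^{t_1}$ and every integer $v\ge0$,
\[
\E\,\Ec_v\bigl((g_{H,h})_*\lambda\bigr)\lessapprox
L^\Phi\,\Ec_v(\lambda)^{1-c}
\Bigl(\sum_{i=0}^h4^{-\kappa q(h-i)}\Ec_{v+i}(\lambda)\Bigr)^c .
\]
\end{lemma}

\begin{IEEEproof}
Since $g_{H,h}$ commutes with dilations, we may take $v=0$. Let
$M(x)=\max_{0\le i\le h}4^{-q(h-i)}\lambda(D_i(x))$. On a unit cube $D$, this
function lies between $L^{-q}\lambda(D)$ and $\lambda(D)$. Split the restriction
of $\lambda$ to $D$ into $O(h)$ pieces $\lambda'$, on each of which
$M_0/2<M\le M_0$ for some number $M_0$. Then $\lambda'/M_0$ is spread, and
Lemma~\ref{lem:real} gives
\[
\E\,\Ec_0\bigl((g_{H,h})_*\lambda'\bigr)
\le\int\E\lambda'(T_H(x))^\kappa\,d\lambda'(x)
\lessapprox L^\Phi\int\lambda(D)^{\kappa(1-c)}M(x)^{\kappa c}\,d\lambda'(x).
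\]
A plate has diameter $O(1)$, so it meets $O(h)$ pieces in all. By convexity,
summing over the pieces costs a factor $O(h^\kappa)$. Thus
\[
\E\,\Ec_0\bigl((g_{H,h})_*\lambda\bigr)
\lessapprox L^\Phi\int\lambda(D_0(x))^{\kappa(1-c)}M(x)^{\kappa c}\,d\lambda(x)
\le L^\Phi\,\Ec_0(\lambda)^{1-c}\Bigl(\int M^\kappa\,d\lambda\Bigr)^c
\]
by H\"older's inequality. Finally, bound the maximum in $M^\kappa$ by a sum.
\end{IEEEproof}

\subsection{Iteration over Scales}

Lemma~\ref{lem:step} compares one scale after the map with two scales before
it, with weights $1-c$ and $c$. After many steps these weights form a binomial
distribution. It concentrates at the scale $2^{-cN}$, where \eqref{eq:kt} allows
only unit mass in each cube.

Fix an integer $s$ with $\kappa q/\sqrt s\le\epsilon/2$, and put
$h=\lfloor N/s\rfloor$. We may assume $h\ge2$, because for bounded $N$ every
plate has bounded mass. Let $H_0,\dots,H_{s-1}$ be independent copies of $H$,
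and define
\[
\mu_0=\mu,\qquad\mu_{i+1}=(g_{H_i,h})_*\mu_i .
\]
Since $g_{H,h}\circ g_{F,k}=g_{F+2^{-k}H,\,k+h}$, we have
$\mu_s=(g_{F,sh})_*\mu$ with $F=\sum_{i<s}2^{-ih}H_i$. The terms with $i\ge1$
move each real coordinate of $F$ by less than $1$, so the density of $F$ is at
least $4^{-2pw}$ on $\Fc$. Also, the plates of $g_{F,N}$ refine those of
$g_{F,sh}$. Consequently,
\begin{equation}\label{eq:reduce}
\int_\Fc\Ec_0\bigl((g_{F,N})_*\mu\bigr)\,dF\lesssim\E\,\Ec_0(\mu_s).
\end{equation}

Define
\[
z_i(v)=\max_{0\le v'\le v}4^{-\kappa q(v-v')}\,\E\,\Ec_{v'}(\mu_i).
\]
Apply Lemma~\ref{lem:step} conditionally on $\mu_i$, and then use H\"older's
inequality. This gives
$\E\Ec_{v'}(\mu_{i+1})\lessapprox L^\Phi z_i(v')^{1-c}z_i(v'+h)^c$. Multiply by
$4^{-\kappa q(v-v')}$ and maximize over $v'\le v$. Because $4^{\kappa qv}z_i(v)$
is nondecreasing in $v$, we obtain
\[
z_{i+1}(v)\lessapprox L^\Phi\,z_i(v)^{1-c}\,z_i(v+h)^c .
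\]
Let $J$ be binomial with parameters $s$ and $c$. After $s$ steps,
\[
\log\E\,\Ec_0(\mu_s)=\log z_s(0)\le2sh\Phi+\E\log z_0(Jh)+O(s\log h).
\]
By \eqref{eq:kt}, $\Ec_v(\mu)\le4^{\kappa q(cN-v)^+}|\mu|$, and the same bound
follows for $z_0(v)$. Moreover,
\[
\E(cN-Jh)^+\le s+h\E|cs-J|\le s+h\sqrt s\le s+N/\sqrt s .
\]
Therefore
\[
\log\E\,\Ec_0(\mu_s)\le\log|\mu|+2N\bigl(\Phi+\kappa q/\sqrt s\bigr)+O(s\log N).
\]
As $s$ is fixed, the last term is at most $N\epsilon$ plus a constant. Together
with \eqref{eq:reduce}, this proves Theorem~\ref{thm:inc}.

\section{Half-Duplex Fading Relay Channels}\label{sec:hd}

Two frequency-division models were considered in \cite{JK}. When the sender has
orthogonal components, partial decode--forward meets the cutset bound
\cite{EZ}, and no overhead arises. In the receiver frequency-division (RFD)
model, $\Yv_3$ is replaced by the pair
\[
\Yv_3'=S^{\beta/2}G_{31}\Xv_1+\Zv_3',\qquad
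\Yv_3''=S^{\gamma/2}G_{32}\Xv_2+\Zv_3'',
\]
received on $r_3'$ and $r_3''$ antennas. The fading and the channel knowledge
are as before.

\begin{proposition}\label{prop:rfd}
The GDoF of the fading RFD relay channel are given by \eqref{eq:main}, with
$q=\min(t_1,r_3')$ and $\dmac=q\beta+\min(t_2,r_3'')\gamma$.
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:facts}(a), the multiple access cut is $\dmac\log S+O(1)$, and
independent white Gaussian inputs attain this with any $m\ge q$ active sender
antennas. Section~\ref{sec:cf} therefore applies with $\Yv_3'$ as the direct
link. In Section~\ref{sec:conv}, the receiver's observation is now a degraded
version of $(W^n,V)$, obtained by doubling both noise variances. Thus
\eqref{eq:c1} and \eqref{eq:c2} still hold, and the remaining steps are
unchanged.
\end{IEEEproof}

\begin{remark}
In this model the loss appears already for $\alpha=\beta=\gamma=1$. Then only
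modes with $u=q$ matter, and $d^*=q+x$ for the largest
$x\in[0,\min(p,t_1-q)]$ such that
\[
x+\Delta(p-x)\le\min(t_2,r_3'').
\]
Here $\Delta$ is the piecewise linear function with $\Delta(i)=(p-i)(q-i)^+$ at
the integers $0\le i\le p$. This is the diversity--multiplexing tradeoff of a
$p\times q$ channel found by Zheng and Tse \cite{ZT}. With $t_1=2$ and one
antenna everywhere else, $d^*=3/2$ while $\dcs=2$.
\end{remark}

\begin{remark}
All results here concern fading that is independent from symbol to symbol. They
do not determine the $o(\log S)$ term, and they do not cover longer coherence
times.
\end{remark}

\end{document}
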